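# How Fast Can the GPMHSS Method Be? Power-Mean Bounds for the Best Pair of Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized preconditioned MHSS (GPMHSS) method for $(W+iT)x=b$, with real symmetric $W\succ0$ and $T\succeq0$, uses two real symmetric positive definite preconditioners. We study the infimum $\rho_*$ of its spectral radius over all such pairs. Let $r_j=\mu_j/(1+\mu_j^2)$, where the $\mu_j$ are the eigenvalues of $W^{-1}T$. Pairs that are diagonalized together with $W$ and $T$ cannot do better than $\max_j r_j$. For general pairs the maximum is replaced by an average: up to factors independent of the dimension, $\rho_*$ lies between the power means of the $r_j$ of order $1/2$ and of any fixed order $p>2$. The first order cannot be raised, and the second cannot be taken below $2$. If the $\mu_j$ cluster at $\mu_0>0$ in the logarithmic mean as the dimension grows, then $\rho_*\to\mu_0/(1+\mu_0^2)$. The upper bounds are existence results and do not address the cost of the preconditioners.

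## 1. Introduction

We are concerned with the linear system

$$Ax=b,\qquad A=W+iT\in\mathbb C^{n\times n},\tag{1}$$

in which $W$ is real symmetric positive definite (SPD) and $T$ is real symmetric positive semidefinite. Damped vibrations and implicit time stepping are typical sources. The MHSS and PMHSS iterations of Bai, Benzi, and Chen [1, 2] reduce (1) to real SPD systems. Li, Liang, and Wu [3] gave each half step its own parameter and preconditioner. With $P=\alpha P_1$ and $Q=\beta P_2$, their scheme reads as follows.

*The GPMHSS Method.* Choose real SPD matrices $P,Q$, called a *pair* below, and a vector $x^{(0)}$. For $k\ge0$, solve

$$\begin{aligned}(P+W)x^{(k+1/2)}&=(P-iT)x^{(k)}+b,\\ (Q+T)x^{(k+1)}&=(Q+iW)x^{(k+1/2)}-ib.\end{aligned}\tag{2}$$

The iteration matrix is

$$M=M(P,Q)=(Q+T)^{-1}(Q+iW)(P+W)^{-1}(P-iT).\tag{3}$$

The analyses known to us fix the preconditioners and then tune scalar parameters. The choice $P=Q=W$ gives $\rho(M)\le\sqrt2/2$ [2]. Proportional preconditioners are treated in [4, 5], and the limit $P=0$ in [6]. The choice $P_1=T$, $P_2=W$ was suggested in [3] and later studied as the CRI method [7] and its generalization [8]. It gives $\rho(M)\le1/2$ for $\alpha=\beta=1$.

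Call a pair *decoupled* if one real congruence diagonalizes $W,T,P$, and $Q$. All pairs built from linear combinations of $W$ and $T$ are decoupled. The freedom introduced in [3] raises two questions. How small is

$$\rho_*=\inf_{P,Q}\rho(M(P,Q))\,?\tag{4}$$

And can it pay to couple modes that the system itself leaves uncoupled? By continuity, admitting semidefinite $P$ does not change (4).

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $W^{-1}T$, and put

$$r(\mu)=\frac{\mu}{1+\mu^2},\qquad r_j=r(\mu_j),\qquad \bar r_p=\Big(\frac1n\sum_{j=1}^n r_j^p\Big)^{1/p}.$$

As usual, $\bar r_0$ is the geometric mean and $\bar r_\infty$ is the maximum. We show that the infimum over decoupled pairs is $\bar r_\infty$, whereas

$$\max\{\bar r_0,\tfrac14\bar r_{1/2}\}\le\rho_*\le C_p\,\bar r_p\qquad(p>2),\tag{5}$$

with $C_p$ depending only on $p$. The thresholds $1/2$ and $2$ are both sharp, although we do not decide the endpoint $p=2$. The largest gain from coupling in dimension $n$ lies between $n^2/2$ and $4n^2$. For spectra that cluster in the logarithmic mean we find the exact limit of $\rho_*$. In a standard benchmark from [1] this limit is about $0.02$, against $0.49$ for decoupled pairs.

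Three ideas from other fields lie behind these results. Skew perturbations can replace an extreme eigenvalue by the arithmetic mean, as is known for Gaussian diffusions [9, 10]. Normal operators can be close to nilpotent ones [11]. The link between the angle of a sector and the summability of eigenvalues is classical in the theory of nonselfadjoint operators [12]. The difficulty here is to produce, and to limit, such effects within (3), with $W,T$ prescribed and $P,Q$ real SPD.

Section 2 contains the lower bounds, and Section 3 constructs fast pairs. Section 4 proves sharpness. Examples and conclusions follow in Sections 5 and 6.

## 2. Lower Bounds for the GPMHSS Method

We write $\operatorname{Re}B=(B+B^*)/2$ and $\operatorname{Im}B=(B-B^*)/(2i)$. For complex symmetric $B$ these are the entrywise real and imaginary parts. Unmarked norms are Euclidean or spectral.

A real congruence applied to $W,T,P,Q$ changes $M$ by a similarity. Hence $\rho_*=\rho_*(\mu_1,\dots,\mu_n)$. This function has three elementary properties.

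- It is upper semicontinuous, being an infimum of continuous functions.
- If the $\mu_j$ are divided into groups, it is at most the largest of its values on the groups, as block diagonal pairs show.
- If all $\mu_j>0$, it is unchanged when all of them are inverted. Indeed, exchanging $(W,P)$ with $(T,Q)$ conjugates the spectrum of $M$.

We first need a normal form. Put $\theta_j=\arctan\mu_j$ and

$$C=\operatorname{diag}(\cos\theta_j),\quad S=\operatorname{diag}(\sin\theta_j),\quad E=C+iS,\quad \Lambda=\operatorname{diag}(\mu_j),\quad R=CS=\operatorname{diag}(r_j).$$

**Lemma 1.** *Up to similarity, the matrices $M(P,Q)$ are exactly the matrices*

$$(I+iV)E(U-iR)E,\tag{6}$$

*where $U,V$ are real symmetric and*

$$-S^2\prec U\prec C^2,\qquad V\succ-\Lambda,\qquad \Lambda^{1/2}V\Lambda^{1/2}\prec I.\tag{7}$$

*Proof.* With $X=(P+W)^{-1}$ and $Y=(Q+T)^{-1}$, we have

$$M=(I+iYA)(I-XA)=(A^{-1}+iY)\,A(A^{-1}-X)A.\tag{8}$$

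After a congruence, $W=C$ and $T=S$, so $A=E$ and $A^{-1}=C-iS$. Set $U=C^2-C^{1/2}XC^{1/2}$ and $V=C^{-1/2}YC^{-1/2}-\Lambda$. Then $C^{-1/2}MC^{1/2}$ equals (6).

The condition $P\succ0$ means $0\prec C^{1/2}XC^{1/2}\prec I$. The condition $Q\succ0$ means $Y\succ0$ and $S^{1/2}YS^{1/2}\prec I$. Together these are (7). ∎

**Theorem 2.** *Let $W\succ0$ and $T\succeq0$ be real symmetric.*

*(a) The infimum of $\rho(M)$ over decoupled pairs is $\bar r_\infty$. If $T\succ0$, it is attained by $P=TW^{-1}T$, $Q=WT^{-1}W$.*

*(b) Every pair satisfies $\rho(M)\ge\max\{\bar r_0,\frac14\bar r_{1/2}\}$.*

*Proof.* For a decoupled pair, $U$ and $V$ may be taken diagonal. The eigenvalues of (6) then have moduli $|1+iv_j|\,|u_j-ir_j|\ge r_j$. Equality holds at $U=V=0$. This point gives the stated pair when $T\succ0$, and it is always a limit of diagonal solutions of (7). This proves (a).

In general $|\det(I+iV)|\ge1$ and $|\det(U-iR)|\ge\det R$, by the Ostrowski–Taussky inequality. Hence $\rho(M)\ge\bar r_0$.

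For the remaining bound, normalize $W=(I+\Lambda)^{-1}$ and $T=I-W$. With $H=(P+W)^{-1}(P-iT)$, we have

$$P(H-I)=-WH-iT,\qquad Q(M-H)=iWH-TM.$$

Multiply these equations on the left by $(1+i)(H-I)^*$ and $(1-i)(M-H)^*$, respectively, and take Hermitian parts. For $B=(1+i)H$, this gives

$$\begin{aligned}\operatorname{Re}B&=(H-I)^*P(H-I)+H^*WH+T,\\ \operatorname{Re}(M^*B)&=(M-H)^*Q(M-H)+H^*WH+M^*TM.\end{aligned}\tag{9}$$

Both matrices are positive definite, because $H$ is nonsingular. Evaluating them on an eigenvector shows that $M$ has no eigenvalue in $(-\infty,0]$. So $M$ has a square root $L$ with spectrum in the open right half-plane.

Let $G=\operatorname{Re}(L^*B)$. By (9),

$$L^*G+GL=\operatorname{Re}(M^*B)+L^*(\operatorname{Re}B)L\succeq H^*WH+L^*TL\succ0.$$

Lyapunov's theorem gives $G\succ0$. Multiplying by $G^{-1}$ and taking traces, we obtain

$$2\operatorname{Re}\operatorname{tr}L\ge\|F_1\|_F^2+\|F_2\|_F^2,\qquad F_1=W^{1/2}HG^{-1/2},\quad F_2=T^{1/2}LG^{-1/2}.$$

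The matrix $Z=G^{-1/2}L^*BG^{-1/2}$ has $\operatorname{Re}Z=I$, so $\|Z^{-1}\|\le1$. Moreover, $F_1Z^{-1}F_2^*=W^{1/2}T^{1/2}/(1+i)$. The Cauchy–Schwarz inequality now yields

$$\frac1{\sqrt2}\sum_j\frac{\sqrt{\mu_j}}{1+\mu_j}\le\|F_1\|_F\|F_2\|_F\le\operatorname{Re}\operatorname{tr}L\le n\sqrt{\rho(M)}.$$

Since $(1+\mu)^2\le2(1+\mu^2)$, the left side is at least $\frac12\sum_j\sqrt{r_j}$. ∎

We note two consequences.

(i) For $W=T$, every pair has $\rho(M)\ge1/2$. Thus no rule for choosing preconditioners improves the worst-case guarantee of $P=T$, $Q=W$.

(ii) We always have $\rho_*\ge\bar r_\infty/(4n^2)$. Hence $\rho_*>0$ unless $T=0$, even when $T$ is singular.

## 3. Construction of Fast Pairs

The plan is to couple each slow mode to many other modes, so that the iteration matrix on the group has a single small eigenvalue. Lemma 3 supplies the target matrix, and Lemma 4 is used to realize it with real preconditioners.

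Let $\Gamma_m$ be the lower triangular $m\times m$ matrix with $1/m$ on the diagonal and $2/m$ below it. This is a discrete Volterra operator. Its symmetric part is the orthogonal projection onto the constant vectors.

We use two standard facts [13, 14]. If $B$ is nonsingular, $\operatorname{Re}B\succeq0$, and $0<\gamma<1$, then the numerical range of $B^\gamma$ lies in the sector $|\arg z|\le\gamma\pi/2$, and

$$B^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty s^{\gamma-1}B(B+sI)^{-1}\,ds.\tag{10}$$

**Lemma 3.** *For $m\ge2$, $p>1$, and $\eta>0$, there is a complex symmetric $m\times m$ matrix $N$ with $\|N\|\le1$ whose only eigenvalue is $(1+\eta m^{1/p})^{-1}$, and such that for all $x\in\mathbb C^m$,*

$$|x^*(\operatorname{Im}N)x|\le\tan\frac{\pi}{2p}\;x^*(\operatorname{Re}N)x,\qquad |x^*(Ne_1-e_1)|\le3\eta\,\big(x^*(\operatorname{Re}N)x\big)^{1/2}.\tag{11}$$

*Proof.* If $\Sigma$ is the lower shift, then $\Gamma_m^{-1}=m(I-\Sigma)(I+\Sigma)^{-1}$. Let $f_j=\sin(j\pi/m)$. The vectors $v=(I+\Sigma)f$ and $(I-\Sigma)f$ have entries

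$$2\cos\frac{\pi}{2m}\sin\frac{(j-\frac12)\pi}{m}\qquad\text{and}\qquad 2\sin\frac{\pi}{2m}\cos\frac{(j-\frac12)\pi}{m}.$$

Therefore $\|\Gamma_m^{-1}v\|/\|v\|=m\tan(\pi/(2m))\le2$.

Let $J$ reverse the order of the coordinates. Then $Jv=v$ and $J\Gamma_mJ=\Gamma_m^{\mathsf T}$. Choose a unitary matrix $\Omega$ with first column $v/\|v\|$, each of whose columns is a real $J$-even vector or $i$ times a real $J$-odd vector. Since $\bar\Omega=J\Omega$, the matrix $B=\Omega^*\Gamma_m^{-1}\Omega$ is complex symmetric. It satisfies $\operatorname{Re}B\succeq0$ and $\|Be_1\|\le2$, and its only eigenvalue is $m$.

Put $F=B^{1/p}$. We have $\|B(B+sI)^{-1}e_1\|\le\min\{1,2/s\}$, so splitting (10) at $s=1$ gives $\|Fe_1\|\le3$. The matrix $N=(I+\eta F)^{-1}$ satisfies

$$\operatorname{Re}N=N(I+\eta\operatorname{Re}F)N^*\succeq NN^*,\qquad \operatorname{Im}N=-\eta N(\operatorname{Im}F)N^*,\qquad Ne_1-e_1=-\eta NFe_1.$$

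These relations and the sector property of $F$ give all the claims. ∎

**Lemma 4.** *Let $\mathcal L$ be a linear map between finite-dimensional real normed spaces, with a right inverse of norm at most $K$. Let $\Phi$ be continuous on $\|z\|\le1/K$, with $\|\Phi(z)-\mathcal Lz\|\le K(\|z\|^2+\eta)$. If $\eta$ is small enough in terms of $K$ alone, then $\Phi$ has a zero with $\|z\|\le2K^2\eta$.*

*Proof.* If $\mathcal R$ is the right inverse, then $z\mapsto\mathcal R(\mathcal Lz-\Phi(z))$ maps this ball into itself. Brouwer's theorem gives a fixed point. Applying $\mathcal L$ shows that it is a zero of $\Phi$. ∎

**Lemma 5.** *For each $p>2$ there are $\varepsilon_p\in(0,1)$ and $K_p\ge1$ with the following property. If $m\ge2$, $\mu_1>0$, and $0\le\mu_j\le\varepsilon_pr_1m^{-1/p}$ for $2\le j\le m$, then*

$$\rho_*(\mu_1,\dots,\mu_m)\le K_p\,r_1m^{-1/p}.$$

*Proof.* We take $\varepsilon_p=\eta^2$, with $\eta$ small in terms of $p$. The constants $c>0$ and those in $O(\cdot)$ depend only on $p$, and not on $\eta$, $m$, or the $\mu_j$. Write $\theta=\theta_1$ and $\nu=\eta m^{-1/p}$. Then

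$$\Delta:=R/r_1=\operatorname{diag}(1,\Delta'),\qquad \|\Delta'\|\le\eta\nu,\qquad E=\operatorname{diag}(e^{i\theta},I)+O(\eta).$$

*Step 1: the target.* Let $B=(1+i)(N+\nu I)$, with $N$ from Lemma 3. Since $p>2$, we have $\kappa=\tan(\pi/(2p))<1$. Both $\operatorname{Re}B$ and $\operatorname{Im}B$ lie between $(1-\kappa)(\operatorname{Re}N+\nu I)$ and $(1+\kappa)(\operatorname{Re}N+\nu I)$.

Let $D'$ be the trailing block of order $m-1$ of $\operatorname{Re}B$, and let $D=\operatorname{diag}(1,D')$. Then $c\nu I\preceq D'\preceq\sqrt2(1+\eta)I$. Apply the second inequality of (11) to $e_1$ and to vectors $(0,D'^{-1/2}v)$. This gives

$$\hat B:=D^{-1/2}BD^{-1/2}=\operatorname{diag}(1+i,\,I+iV')+O(\eta),\tag{12}$$

where $V'$ is real symmetric and $cI\preceq V'\preceq c^{-1}I$.

*Step 2: the slow mode.* Set

$$\phi=\frac\pi3-\theta,\qquad \psi=\frac{5\pi}{12}-\theta,\qquad a=\frac1{\sqrt2\cos\phi\cos\psi}.$$

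For $\gamma\in\{\pi/3,5\pi/12\}$, the addition formulas give

$$\tan(\gamma-\theta)+\tan\theta\ge\sin\gamma>\tfrac14,\qquad \cot\theta-\tan(\gamma-\theta)\ge\cos\gamma>\tfrac14.\tag{13}$$

The arithmetic–geometric mean inequality gives $\cos(\gamma-\theta)\ge\sqrt{2r_1\sin2\gamma}$. Hence

$$\sqrt2\,ar_1\le3^{-1/4}<0.76.\tag{14}$$

Let $g(y)=y-i/(2ay)$, so that $ag(y)^2=ay^2-1/(4ay^2)-i$. Define $y_0>0$ by $ag(y_0)^2=\tan\psi-i$. Both $a$ and $y_0$ lie between positive absolute constants. Using $g'(y)=\overline{g(y)}/y$, we find

$$\frac{(1+i)e^{-2i\theta}}{g(y_0)^2}=\frac{e^{i\phi}}{\cos\phi}=1+i\tan\phi,\qquad \frac{g'(y_0)}{g(y_0)}=\frac{ie^{-i\psi}}{y_0}.\tag{15}$$

*Step 3: a factorization of the form (6).* Consider real matrices

$$Z=\begin{pmatrix}y&0\\ h&Z'\end{pmatrix},\qquad Z'=Z'^{\mathsf T},$$

near $Z_0=\operatorname{diag}(y_0,I)$. Put $G=Z-\frac{i}{2a}D^{-1}Z^{-\mathsf T}\Delta$. Multiplying out gives

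$$aG^{\mathsf T}DG=U_1-i\Delta,\qquad U_1=aZ^{\mathsf T}DZ-\frac1{4a}\Delta Z^{-1}D^{-1}Z^{-\mathsf T}\Delta,\tag{16}$$

with $U_1$ real symmetric. Since $\|D'^{-1}\|\,\|\Delta'\|=O(\eta)$, we also have

$$G=\begin{pmatrix}g(y)&0\\ h&Z'\end{pmatrix}+O(\eta).$$

Define the complex symmetric matrix $\Psi(Z)=E^{-1}G^{-1}\hat BG^{-\mathsf T}E^{-1}$. By (12) and (15),

$$\operatorname{Re}\Psi(Z)-I=-\begin{pmatrix}\dfrac{2\sin(\pi/12)}{y_0\cos\phi}(y-y_0)&\dfrac{h^{\mathsf T}}{2\cos\phi}\\[3mm] \dfrac{h}{2\cos\phi}&2(Z'-I)\end{pmatrix}+O(\|Z-Z_0\|^2+\eta).$$

The linear part maps onto the real symmetric matrices and has a uniformly bounded inverse. Lemma 4 provides $Z=Z_0+O(\eta)$ for which $\Psi(Z)=I+iV$, with $V$ real symmetric.

Set $U=r_1U_1$. By (16),

$$(I+iV)E(U-iR)E=ar_1\,(GE)^{-1}\hat BD\,(GE).$$

This matrix is similar to $ar_1B$. Its spectral radius is therefore at most $\sqrt2a(\eta^{-1}+\eta)\,r_1m^{-1/p}$.

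*Step 4: the constraints (7).* We have

$$V=\operatorname{diag}(\tan\phi,V')+O(\eta),\qquad U_1=\operatorname{diag}(\tan\psi,aD')+O(\eta).$$

For small $\eta$, (13) gives

$$-\operatorname{diag}(\tan\theta,0)\prec V\prec\operatorname{diag}(\cot\theta,\eta^{-1}I).$$

Since $\mu_j\le\eta$ for $j\ge2$, both conditions on $V$ follow.

By (14), $\cos^2\theta_j/r_1-a\|D'\|\ge0.2/r_1\ge0.4$ for $j\ge2$ and small $\eta$. Together with (13), this gives $U_1\prec C^2/r_1$.

The lower bound on $U$ needs more care, because $D'$ may have very small eigenvalues. For real $x=(x_1,x')$, formula (16) gives

$$\begin{aligned}x^{\mathsf T}U_1x={}&ay^2x_1^2+a\|D'^{1/2}(hx_1+Z'x')\|^2\\ &-\frac{(x_1-h^{\mathsf T}Z'^{-1}\Delta'x')^2}{4ay^2}-\frac{\|D'^{-1/2}Z'^{-1}\Delta'x'\|^2}{4a}\\ \ge{}&(\tan\psi-O(\eta))\,x_1^2+(c-O(\eta))\,\nu\|x'\|^2.\end{aligned}$$

Here we used $D'\succeq c\nu I$, $h=O(\eta)$, and $\|\Delta'\|\le\eta\nu$. Since $S^2/r_1\succeq\operatorname{diag}(\tan\theta,0)$, (13) gives $U\succ-S^2$. Lemma 1 completes the proof. ∎

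**Theorem 6.** *For every $p>2$ there is a constant $C_p$ such that $\rho_*\le C_p\bar r_p$ for all $n$ and all real symmetric $W\succ0$, $T\succeq0$ of order $n$.*

*Proof.* By Theorem 2(a), we may assume $\bar r_p>0$. At least $3n/4$ indices satisfy $r_j\le2\bar r_p$. Among them choose a set $\mathcal H$ of at least $3n/8$ indices whose $\mu_j$ are all at most $1$, or all at least $1$. On $\mathcal H$ we then have $\mu_j\le4\bar r_p$, or $1/\mu_j\le4\bar r_p$, respectively.

Put $\tau=4\bar r_p/\varepsilon_p$. Call $j$ *slow* if $r_j>2\tau$, and in that case let $m_j=\lfloor(r_j/\tau)^p\rfloor\ge4$. Slow indices do not belong to $\mathcal H$, and

$$\sum_{j\text{ slow}}m_j\le n(\bar r_p/\tau)^p\le n/16.$$

We can thus group each slow $j$ with its own $m_j-1$ indices from $\mathcal H$.

Since $\tau\le r_jm_j^{-1/p}\le2\tau$, Lemma 5 applies to each group, after inverting its eigenvalues if necessary. It gives the bound $2K_p\tau$. On the remaining indices, Theorem 2(a) gives the bound $2\tau$. ∎

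For clustered spectra we can obtain the exact limit. The next lemma replaces Steps 2–4 above.

**Lemma 7.** *Let $W=I$, and let $T,P,Q$ be diagonal with diagonal entries in $[1/K,K]$. Suppose that $\|P^{-1}T\|\,\|Q^{-1}\|\le1-1/K$. If $\eta$ is small enough in terms of $K$ alone, then every complex symmetric $B$ with $\|B-M(P,Q)\|\le\eta$ is similar to $M(P',Q')$ for some pair $P',Q'$.*

*Proof.* All implied constants depend only on $K$. With $X,Y$ as in (8), the diagonal matrix $D=A^{-1}+iY=Y(Q+iI)A^{-1}$ and its inverse are bounded. Define the complex symmetric matrix $\tilde X=X+O(\eta)$ by

$$A(A^{-1}-\tilde X)A=D^{-1/2}BD^{-1/2}.$$

For small $Z=Z_1+iZ_2$, with $Z_1,Z_2$ real, put $G=I+ZA$ and

$$X_Z=A^{-1}-(I+AZ)^{\mathsf T}(A^{-1}-\tilde X)(I+AZ),\qquad Y_Z=iA^{-1}-iG^{-1}DG^{-\mathsf T}.$$

These matrices are complex symmetric. Substituted for $X,Y$ in (8), they give $G^{-1}D^{1/2}BD^{-1/2}G$, which is similar to $B$.

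It remains to make them real. Up to $O(\|Z\|^2+\eta)$,

$$\operatorname{Im}X_Z=-XF_1-(XF_1)^{\mathsf T},\qquad \operatorname{Im}Y_Z=F_2Y+(F_2Y)^{\mathsf T},$$

where $F_1=PZ_2-TZ_1$ and $F_2=Z_1Q-Z_2$. For prescribed $F_1,F_2$, eliminating $Z_2$ leaves

$$Z_1-P^{-1}TZ_1Q^{-1}=(F_2+P^{-1}F_1)Q^{-1}.$$

A Neumann series solves this equation with a uniform bound. So Lemma 4 gives $Z=O(\eta)$ with $X_Z,Y_Z$ real. The matrices $P'=X_Z^{-1}-I$ and $Q'=Y_Z^{-1}-T$ are within $O(\eta)$ of $P,Q$, and hence are SPD. ∎

**Theorem 8.** *Consider a sequence of systems (1) with $n\to\infty$.*

*(a) If every neighborhood of a point $\mu_0\ge0$ contains all but $o(n)$ of the $\mu_j$, then $\limsup\rho_*\le r(\mu_0)$.*

*(b) If $\mu_0>0$, $T\succ0$, and $\frac1n\sum_j|\log(\mu_j/\mu_0)|\to0$, then*

$$\lim\rho_*=\frac{\mu_0}{1+\mu_0^2}.$$

*Proof.* (a) If $\mu_0=0$, then $\bar r_3\to0$ and Theorem 6 applies. Let $\mu_0>0$ and $\varepsilon>0$. We claim that, for each $\mu>0$,

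$$\rho_*(\mu,\mu_0,\dots,\mu_0)<r(\mu_0)+\varepsilon\tag{17}$$

when $\mu_0$ is repeated sufficiently often.

For the scalars $W=1$, $T=\mu$, $P=\xi\mu$, $Q=1/\zeta$, formula (3) becomes

$$f_\mu(\xi,\zeta)=\frac{(1+i\zeta)(\xi-i)\mu}{(1+\zeta\mu)(1+\xi\mu)}.$$

Since $|f_{\mu_0}(\mu_0,\mu_0)|=r(\mu_0)$, there are $\xi_0>\mu_0>\zeta_0>0$ with $|f_{\mu_0}(\xi_0,\zeta_0)|<r(\mu_0)+\varepsilon$.

The number $f_\mu(\xi,1/\xi)$ is real, is less than $1$, and tends to $1$ as $\xi\to\infty$. We can therefore choose $\xi_1,\xi_*>\max\{\mu_0,1/\mu_0\}$ such that

$$f_{\mu_0}(\xi_1,1/\xi_1)=f_\mu(\xi_*,1/\xi_*).$$

Let $(\xi(s),\zeta(s))$, $0\le s\le1$, run linearly from $(\xi_0,\zeta_0)$ to $(\xi_1,1/\xi_1)$. The rational function $\gamma(s)=f_{\mu_0}(\xi(s),\zeta(s))$ has no pole on $[0,1]$.

Take $N$ from Lemma 3 with $\eta<1/2$ and $p=1/\eta$. By (11), after a real orthogonal similarity fixing $e_1$,

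$$N=H+O(\eta),\qquad H=\operatorname{diag}(1,h_2,\dots,h_m),\qquad 0\le h_j\le1.$$

Cauchy's formula on a fixed contour around $[0,1]$ gives $\gamma(N)=\gamma(H)+O(\eta)$ for small $\eta$, uniformly in $m$. The matrix $\gamma(H)$ is the iteration matrix for $W=I$, $T=\operatorname{diag}(\mu,\mu_0I)$, and

$$P=\operatorname{diag}\big(\xi_*\mu,\ \xi(h_j)\mu_0\big),\qquad Q=\operatorname{diag}\big(\xi_*,\ 1/\zeta(h_j)\big).$$

For these matrices,

$$\|P^{-1}T\|\,\|Q^{-1}\|\le\frac{\max\{\zeta_0,1/\xi_1,1/\xi_*\}}{\min\{\xi_0,\xi_1,\xi_*\}}<1.$$

Thus Lemma 7 applies with $K$ independent of $m$ and $\eta$. For one fixed small $\eta$ and every $m$, the matrix $\gamma(N)$ is similar to an iteration matrix. Its only eigenvalue, $\gamma(1/(1+\eta m^\eta))$, tends to $\gamma(0)$ as $m\to\infty$. This proves (17).

By upper semicontinuity, (17) survives small changes of all its arguments. The set $\mathcal K=\{\mu:r(\mu)\ge r(\mu_0)\}$ is compact. Hence there are an integer $m_0$ and a neighborhood $\mathcal N$ of $\mu_0$ such that each $\mu\in\mathcal K$, grouped with a suitable number (at most $m_0$) of arbitrary points of $\mathcal N$, satisfies the bound in (17). Shrink $\mathcal N$ so that $r<r(\mu_0)+\varepsilon$ on it.

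Only $o(n)$ eigenvalues lie in $\mathcal K\setminus\mathcal N$, so for large $n$ each can be given its own group. Theorem 2(a) handles the remaining eigenvalues.

(b) The hypothesis implies that of (a). Also $|\log r(\mu)-\log r(\mu_0)|\le|\log(\mu/\mu_0)|$, so $\bar r_0\to r(\mu_0)$. Theorem 2(b) gives the matching lower bound. ∎

## 4. Sharpness of the Exponents

**Theorem 9.** *For every $n\ge2$, the supremum of $\bar r_\infty/\rho_*$ over systems (1) of order $n$ with $T\ne0$ lies in $[n^2/2,\,4n^2]$. Consequently, for $q>1/2$, no bound $\rho_*\ge c\,\bar r_q$ holds for all systems with a constant $c>0$ independent of $n$.*

*Proof.* The upper estimate was noted after Theorem 2. For the lower estimate, apply to $\Gamma_n$ an orthogonal similarity that takes the normalized constant vector to $e_1$. Then tridiagonalize its skew part by Householder transformations fixing $e_1$. The result is a matrix $e_1e_1^{\mathsf T}+K$, with $K$ real, skew-symmetric, and tridiagonal, whose only eigenvalue is $1/n$.

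Let $\vartheta_1=\varepsilon$, let $\vartheta_j=\varepsilon^2$ for odd $j>1$, and let $\vartheta_j=\pi/2-\varepsilon^2$ for even $j$. Put $\hat S=\operatorname{diag}(\sin\vartheta_j)$, $\hat C=\operatorname{diag}(\cos\vartheta_j)$, and $\Omega=\exp(\sqrt2\,\varepsilon K)$. Define

$$T=\hat S\hat C^{-1},\qquad W=T^{-1},\qquad P=\Omega^{\mathsf T}T\Omega,\qquad Q=P^{-1}.$$

Then $\mu_j=\tan^2\vartheta_j$, so $\bar r_\infty\sim\varepsilon^2$ as $\varepsilon\to0$. Since $WT=PQ=I$, formula (3) is a perfect square:

$$M=L^2,\qquad L=(I+PT)^{-1}(\omega P+\bar\omega T),\qquad \omega=e^{i\pi/4}.$$

Let $\Pi$ project onto the even coordinates. We have $\hat S=\Pi+\varepsilon e_1e_1^{\mathsf T}+O(\varepsilon^2)$ and $\hat C=I-\Pi+O(\varepsilon^2)$. Therefore

$$\begin{aligned}\hat C^{-1}L\hat C&=(\hat C\Omega\hat C+\hat S\Omega\hat S)^{-1}(\omega\hat S\Omega\hat C+\bar\omega\hat C\Omega\hat S)\\ &=\sqrt2\,\varepsilon\big[e_1e_1^{\mathsf T}+\omega\Pi K(I-\Pi)+\bar\omega(I-\Pi)K\Pi\big]+O(\varepsilon^2).\end{aligned}$$

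The bracket is similar to $e_1e_1^{\mathsf T}+K$, by means of $I-\Pi+\omega\Pi$. Thus $\rho(M)\sim2\varepsilon^2/n^2$, which proves the lower estimate.

Finally, $\bar r_q\ge n^{-1/q}\bar r_\infty$. For small $\varepsilon$ these systems have $\rho_*/\bar r_q\le3n^{1/q-2}$, and this tends to zero when $q>1/2$. ∎

**Theorem 10.** *Let $W=I$ and $T=\frac12e_1e_1^{\mathsf T}$. There is an absolute constant $c>0$ such that, for every $n$ and every pair, the eigenvalues $\lambda_j$ of $M$ satisfy $\sum_j|\lambda_j|^2\ge c^2$. Hence $\rho_*\ge c/\sqrt n$. Consequently, for $0<q<2$, no bound $\rho_*\le C_q\bar r_q$ holds for all systems with $C_q$ independent of $n$.*

*Proof.* Here $\bar r_q=\frac25n^{-1/q}$, so only the first assertion needs proof.

*Step 1: a scalar function.* Let $D=P(P+I)^{-1}$ and $J=Q(Q+iI)^{-1}$. Then $D\succ0$, $\operatorname{Re}J\succ0$, and $\operatorname{Im}J\prec0$. From (3),

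$$(Q+iI)^{-1}(Q+T)(I+zM)=(J+zD)(I+iT)-i(1+z)T.$$

Define

$$h(z)=(1+z)\,e_1^{\mathsf T}(J+zD)^{-1}e_1,\qquad g(z)=1+\tfrac i2-\tfrac i2h(z).$$

Taking determinants gives

$$g(z)=g(0)\prod_{j=1}^n\frac{1+z\lambda_j}{1+z\sigma_j},\tag{18}$$

where the $\sigma_j$ are the eigenvalues of $J^{-1}D$. This matrix is similar to $D+iD^{1/2}Q^{-1}D^{1/2}$, so the $\sigma_j$ lie in the open first quadrant. Also

$$g(0)=1+\tfrac12e_1^{\mathsf T}Q^{-1}e_1>0,\qquad g(-1)=1+\tfrac i2.\tag{19}$$

For $-\pi/3\le\arg z\le0$, the numerical range of $J+zD$ lies in the open fourth quadrant. Hence $h(z)/(1+z)$ lies in the open first quadrant. Since $\arctan\frac12<\pi/6$, it follows that

$$\operatorname{Re}\big(e^{i\pi/3}g(z)\big)>0\ \text{ in this sector},\qquad \operatorname{Re}g(z)\ge1\ \text{ for }z>0.\tag{20}$$

Put $\delta=2(\sum_j|\lambda_j|^2)^{1/2}>0$. We derive a contradiction when $\delta$ is smaller than a suitable absolute constant. All implied constants below are absolute.

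*Step 2: few $\sigma_j$ are large.* Let $z_0=e^{-i\pi/4}/\delta$. The disk of radius $1/(4\delta)$ about $z_0$ lies in the sector of (20). The Schwarz–Pick lemma gives $g'/g=O(\delta)$ on the concentric disk of half the radius. Cauchy's estimate then gives $(g'/g)'(z_0)=O(\delta^2)$.

Put $w_j=z_0\sigma_j$. Since $\sum_j|z_0\lambda_j|^2=1/4$, formula (18) yields

$$\sum_j\Big(\frac{w_j}{1+w_j}\Big)^2=O(1).$$

For $|\arg w|\le\pi/4$,

$$\operatorname{Re}\Big(\frac w{1+w}\Big)^2=\frac{\operatorname{Re}\big((w+|w|^2)^2\big)}{|1+w|^4}\ge\Big(\frac{|w|}{1+|w|}\Big)^3.$$

Therefore the set $\mathcal B=\{j:|\sigma_j|>\delta/2\}$ has $O(1)$ elements, and $\sum_{j\notin\mathcal B}|\sigma_j|^3=O(\delta^3)$.

*Step 3: all $\sigma_j$ are small.* On $|z|\le1/\delta$, define

$$f(z)=\sum_j\log(1+z\lambda_j)-\sum_{j\notin\mathcal B}\log(1+z\sigma_j).$$

Then $f'''=O(\delta^3)$ on this disk, and

$$g(z)=g(0)\,e^{f(z)}\prod_{j\in\mathcal B}(1+z\sigma_j)^{-1}.\tag{21}$$

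Because $|\sigma_j/(1+z_0\sigma_j)|\le\delta$, Step 2 gives $f'(z_0)=O(\delta)$ and $f''(z_0)=O(\delta^2)$. Hence $f'=O(\delta)$ throughout the disk, and $f(z)=O(\delta|z|)$.

By (19)–(21),

$$1\le|g(1/\delta)|\le O(1)\prod_{j\in\mathcal B}\frac{|1-\sigma_j|}{|1+\sigma_j/\delta|}.$$

For $\delta\le1$ each factor is at most $1$, so each is bounded below by a positive absolute constant. Thus $|\sigma_j|/\delta=O(1+|\sigma_j|)$. For small $\delta$ this forces $\sigma_j=O(\delta)$ on $\mathcal B$.

Now (21) gives $g(-1)/g(0)=1+O(\delta)$. By (19) this quotient has argument $\arctan\frac12$, which is impossible for small $\delta$. ∎

Together with Theorem 6, this shows that $\rho_*=n^{-1/2+o(1)}$ for these systems, while no decoupled pair goes below $2/5$.

## 5. Examples

All values in this section are obtained analytically.

**Example 11.** Coupling already pays for $n=2$. Take

$$W=\begin{pmatrix}15&0\\0&45\end{pmatrix},\quad T=\begin{pmatrix}15&0\\0&5\end{pmatrix},\quad P=\begin{pmatrix}13&4\\4&7\end{pmatrix},\quad Q=\begin{pmatrix}21&-12\\-12&39\end{pmatrix}.$$

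Since $\mu_1=1$, every decoupled pair has $\rho(M)\ge1/2$. The pair above gives $\operatorname{tr}M=49/72$ and $\det M=(17/48)^2$. Its eigenvalues are complex conjugates, so $\rho(M)=17/48\approx0.354$.

**Example 12** (see [1]). Let $K$ be the five-point negative Dirichlet Laplacian on the unit square, with mesh size $h$. Its eigenvalues satisfy $\kappa_{jk}\ge4(j^2+k^2)$ and tend to $\pi^2(j^2+k^2)$ as $h\to0$. The structural dynamics benchmark is

$$W=K-\pi^2I,\qquad T=10\pi I+0.02K.$$

The $\mu_j$ stay in a compact subset of $(0,\infty)$ and cluster at $0.02$. The eigenvalue $\kappa_{12}\to5\pi^2$ gives $\mu\approx0.821$, so the best decoupled factor tends to approximately $0.490$. By Theorem 8,

$$\rho_*\to\frac{50}{2501}\approx0.020.$$

For $W=K$ and $T=I$, the best decoupled factor again has a positive limit. Here $\sum_jr_j^p$ is bounded for $p>2$, so Theorem 6 gives $\rho_*=O(h^{1-\varepsilon})$ for every $\varepsilon>0$.

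**Example 13** (see [3, Example 6]). Let $V=\operatorname{tridiag}(-1,2,-1)$ have order $m$, and put $F=e_1e_m^{\mathsf T}+e_me_1^{\mathsf T}$. The test problem of [3] has $n=m^2$ and

$$T=I\otimes V+V\otimes I,\qquad W=10T-10\,I\otimes F-F\otimes I.$$

At most $4m$ of the $\mu_j$ differ from $1/10$. Since $V\succeq F$, we have $W\succeq9V\otimes I$. Thus $W,T$ have bounded norms and inverses of norm $O(m^2)$, and $|\log\mu_j|=O(\log m)$. Theorem 8 gives $\rho_*\to10/101$ as $m\to\infty$.

## 6. Conclusion

When both preconditioners are free, the best convergence factor of the GPMHSS method is controlled by averages over the spectrum of $W^{-1}T$. The critical orders of these averages are $1/2$ and $2$. For spectra clustered in the logarithmic mean, the limiting factor is that of the cluster point.

The lower bounds cover every real SPD pair in the stationary iteration (2). They do not cover Krylov acceleration or a preliminary complex scaling of (1). The fast pairs are built from eigenvectors of $W^{-1}T$ and rely on nonnormality, and we have not estimated their cost or their transient behavior. Whether $\rho_*\le C\,\bar r_2$ holds with an absolute constant remains open.
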